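# NEARLY LINEAR INAPPROXIMABILITY IN THE NUMBER OF SCENARIOS FOR STOCHASTIC PRIZE-COLLECTING STEINER TREE PROBLEM WITH SCENARIO-DEPENDENT COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prize-collecting Steiner tree problem can be approximated within a constant ratio. In its two-stage stochastic version, edges are purchased before or after one of $m$ listed scenarios is realized. We study this version on $n$-vertex graphs when the second-stage edge costs may depend arbitrarily on the scenario. Solving the scenarios separately gives ratio $2m$. We prove that the exponent of $m$ is optimal even if a small power of $n$ is also allowed: for every $\varepsilon>0$ there is $\delta>0$ such that approximation within $m^{1-\varepsilon}n^{\delta}$ is NP-hard. We also prove NP-hardness within $n^{\theta}$ for every $\theta<2-\sqrt3\approx0.268$. Both bounds hold with a single client. The reductions are deterministic and do not use the PCP theorem.

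2020 *Mathematics Subject Classification.* Primary: 68Q17, 90C27, 68W25.

*Key words and phrases.* Prize-collecting Steiner tree, stochastic optimization, hardness of approximation, expander graph.

## 1. Introduction

The Steiner tree problem asks for a cheapest tree connecting given terminals in an undirected graph. Byrka et al. [3] approximated it within $\ln4+\varepsilon$. In the prize-collecting version, a terminal may be left unconnected if its penalty is paid. Goemans and Williamson [6] gave a primal-dual 2-approximation for this version, and Archer et al. [2] obtained a ratio below 2.

In two-stage stochastic optimization, some edges are purchased when only the distribution of the scenario is known. The rest are purchased after the scenario is revealed. If all edge costs rise by a common factor, the stochastic Steiner tree problem still has a constant ratio [8].

Sun, Sheng, Sun, Du and Zhang [16] formulated the stochastic prize-collecting Steiner tree problem (SPCSTP). It has polynomially many scenarios, each with its own clients, penalties and edge costs. They state a primal-dual 3-approximation for it. For unrestricted costs, that statement conflicts with earlier hardness results. Ravi and Sinha [14] reduced the group Steiner tree problem to the stochastic shortest path problem. Gupta, Hajiaghayi and Kumar [7] showed that scenario-dependent costs make the stochastic Steiner tree problem as hard as Label Cover.

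Khodaverdian et al. [11] studied a closely related temporal model, in which each of $m$ demands must be routed over the edges available at its own time. They proved hardness $m-\varepsilon$ for every fixed $m$, and noted that their reduction depends on $m$ being fixed. Table 1 lists these bounds, with $n$ the number of vertices.

| Source | Lower bound | Assumption |
|---|---|---|
| Ravi and Sinha [14], using [10] | $\log^{2-\varepsilon}n$ | NP $\not\subseteq$ ZPTIME$(n^{\mathrm{polylog}\,n})$ |
| Gupta, Hajiaghayi and Kumar [7] | $2^{\log^{1-\varepsilon}n}$ | NP $\not\subseteq$ DTIME$(n^{\mathrm{polylog}\,n})$ |
| Khodaverdian et al. [11], temporal model | $m-\varepsilon$ for fixed $m$ | P $\ne$ NP |
| Theorem 3.1(a) | $m^{1-\varepsilon}n^{\delta(\varepsilon)}$ | P $\ne$ NP |
| Theorem 3.1(b) | $n^{2-\sqrt3-\varepsilon}$ | P $\ne$ NP |

TABLE 1. Lower bounds for scenario-dependent costs

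The earlier bounds leave room for a ratio such as $\sqrt m\,n^{o(1)}$, or even $n^{o(1)}$. With polynomially many scenarios, either would be far better than the ratio $2m$ obtained by solving the scenarios separately. We exclude both unless P = NP. For the related minimum monotone satisfying assignment problem, the polynomial lower bounds discussed by Chlamtáč, Makarychev and Vakilian [5] rest on Dense-vs-Random conjectures.

In our reduction, a path spells out a truth assignment, but its vertices record only a few hash values of that assignment. An edge shared by many scenarios tests one of these values. If the path forgets the other values while crossing this edge, it can cheat. If it remembers them, we need many copies of the edge, and the sharing is lost. We let the path remember only a short random fingerprint. Further tests on both sides of the edge leave so few states that the fingerprint identifies the state. The tests have very different strengths, and a recursion of variable depth equalizes them.

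Several ingredients have precedents. Self-composition was used for monotone satisfying assignments by Alekhnovich et al. [1], and hashing that is injective on a small solution by Marx [13]. Replacing a variable by a conjunction along an expander follows Umans's use of dispersers [17]. Grouping constraints by a colouring, in order to reduce the number of demands, appears in Laekhanukit [12]. Our hash functions are those of Guruswami, Umans and Vadhan [9].

Section 2 defines the problem and gives the reduction. Section 3 states and proves the main result, and Section 4 lists what remains open.

## 2. Stochastic prize-collecting Steiner tree problem

### 2.1. Introduction of the problem

An instance has an undirected graph $G=(V,E)$ with $n$ vertices, a root $r$, first-stage costs $c^0_e\ge0$, and $m$ listed scenarios. Scenario $k$ has probability $p_k$, costs $c^k_e\ge0$, a client set $D_k$, and penalties $h_k(v)\ge0$. There are two stages:

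- In the first stage, an edge set $E_0$ is purchased.
- In scenario $k$, a further set $E_k$ is purchased. The set $T_k\subseteq D_k$ of clients not connected to $r$ by $E_0\cup E_k$ incurs penalties.

Vertices outside $D_k$ need not be connected. We write $OPT$ for the minimum of

$$\sum_{e\in E_0}c^0_e+\sum_{k=1}^m p_k\Big(\sum_{e\in E_k}c^k_e+\sum_{v\in T_k}h_k(v)\Big).$$

The following standard upper bound is our benchmark.

**Proposition 2.1.** *The SPCSTP has a polynomial-time $2m$-approximation algorithm.*

*Proof.* For each $k$, consider the deterministic instance with costs $\min\{c^0_e,p_kc^k_e\}$ and penalties $p_kh_k$. Its optimum is at most $OPT$. Apply the 2-approximation of [6], and purchase each chosen edge in the stage attaining the minimum. The total cost is at most $2m\cdot OPT$. □

### 2.2. Networks and expanders

A *network* is an undirected multigraph with a source and a different sink. Each edge is either *free* or carries a label, and **no label occurs twice in one network**. Given a set $X$ of labels, an edge is *open* if it is free or its label is in $X$. We say that $X$ *opens* the network if an open path joins the source to the sink. All paths are simple.

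**Lemma 2.2.** *Let $m$ networks over $\Lambda$ labels with nonnegative weights be given, together with a threshold $M>0$. Let $w^*$ be the least weight of a set opening all of them, or $\infty$ if there is none. In polynomial time one can construct an SPCSTP instance with $m$ equally likely scenarios, $2\Lambda+2$ vertices and one common client, such that $\min\{OPT,M\}=\min\{w^*,M\}$.*

*Proof.* Take the root, the client, and a disjoint edge $e_\lambda$ for each label $\lambda$. Add all the missing edges. The first-stage cost of $e_\lambda$ is the weight of $\lambda$, and that of every other edge is $M$. The penalty is $mM$.

For scenario $k$, place the root at the source of the $k$-th network and the client at its sink. If $\lambda$ occurs in this network, place the ends of $e_\lambda$ at the ends of the unique edge carrying $\lambda$. Set $c^k_e=0$ if both ends of $e$ are placed in the same component of the free edges. Otherwise set $c^k_e=mM$.

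A solution of cost less than $M$ purchases a set $\{e_\lambda:\lambda\in X\}$ in the first stage. It then serves the client in every scenario by adding edges of cost zero. This is possible exactly when $X$ opens every network. □

A *system* consists of finitely many *slots* and a list of networks, with repetitions allowed. A slot $\sigma$ has its own set $R_\sigma$ of *registers*, an alphabet $A_\sigma$, and a *width* $\mu_\sigma\ge1$. Its labels are the pairs in $R_\sigma\times A_\sigma$. We require two properties:

- Each network *uses* exactly $\mu_\sigma$ registers of each slot $\sigma$, and contains only labels of the registers it uses.
- All registers of a slot are used by equally many networks.

A *selection* contains exactly one label of each register. The system is *satisfiable* if some selection opens all its networks. For a set $X$ of labels, define

$$\|X\|_\sigma=\frac{|X\cap(R_\sigma\times A_\sigma)|}{|R_\sigma|},\qquad \|X\|=\sum_\sigma\|X\|_\sigma.$$

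We use the following result of Guruswami, Umans and Vadhan.

**Lemma 2.3** ([9, Theorem 3.3]). *Let $q,b\ge2$ be powers of two, let $n_0,\ell$ be positive integers, and put $\xi=n_0b\ell/q$. There are explicit additive maps $\Gamma_y:\mathbb F_q^{n_0}\to\mathbb F_q^\ell$, $y\in\mathbb F_q$, such that for uniform $y$,*

$$\mathbb E_y|\Gamma_y(S)|\ge(1-\xi)|S|\qquad\text{whenever }|S|\le b^\ell.$$

Here the input is a polynomial $f$ of degree less than $n_0$. The map evaluates $f,f^b,\dots,f^{b^{\ell-1}}$ at $y$, after reducing them modulo a fixed irreducible polynomial of degree $n_0$. It is additive because $b$ is a power of the characteristic, as observed in [4]. The irreducible polynomial can be found in deterministic polynomial time [15].

**Lemma 2.4.** *These maps have the following properties.*

(i) *If $|S|\le b^\ell$, the expected number of elements of $S$ that share their image under $\Gamma_y$ with another element of $S$ is at most $2\xi|S|$.*

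(ii) *Let $\pi_y:\mathbb F_q^\ell\to[0,1]$ satisfy $\mathbb E_y\sum_a\pi_y(a)\le B$. Suppose that $\eta\ge2\xi$ and $2B/\eta<b^\ell$. Then at most $2B/\eta$ inputs $x$ satisfy $\mathbb E_y\pi_y(\Gamma_y(x))\ge\eta$.*

*Proof.* The number in (i) is at most $2(|S|-|\Gamma_y(S)|)$, so Lemma 2.3 applies. If (ii) fails, take a set $S$ of $\lfloor2B/\eta\rfloor+1\le b^\ell$ such inputs. For every $y$,

$$\sum_{x\in S}\pi_y(\Gamma_y(x))\le\sum_a\pi_y(a)+|S|-|\Gamma_y(S)|.$$

Averaging gives $\eta|S|\le B+\xi|S|$. Hence $|S|\le2B/\eta$, a contradiction. □

### 2.3. The reduction

The input is a 3SAT formula $\Phi$ with three distinct variables in each clause. By padding, it has $s$ variables and $s$ clauses, where $s$ is a sufficiently large power of two. Fix $0<\gamma\le1/100$ with $1/\gamma$ an integer. Constants in $O(\cdot)$ may depend on $\gamma$. Table 2 gives the parameters.

| Notation | Role |
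|---|---|
| $L=20/\gamma$, $\ L'=\lceil(1+\sqrt3)L/2\rceil$ | lengths of tests |
| $t=L+2$ | number of hash values |
| $T=100/\gamma$, $\ Q=s^T$, $\ \mathbb F=\mathbb F_Q$ | the field |
| $\ell^*=Tt$, $\ \ell_0=2t\ell^*+1$ | lengths of a hash value and of a state |
| $P=s^{T-3}$, $\ g(\ell)=P^\ell/s^5$ | $g(\ell)$ is the capacity at length $\ell$ |
| $d=T\ell_0$, $\ \Delta=s^{d/\gamma}$ | depth of the recursion and target gap |
| $\kappa=2+\sqrt3$ | size exponent in version (b) |

TABLE 2. Parameters of the reduction

Steps 0–2 build a system in which every slot $\sigma$ also has a *capacity* $g_\sigma$. For an unsatisfiable formula, opening many networks will force $\|X\|_\sigma>g_\sigma$ in some slot. Step 3 replaces the different capacities by the common bound $\Delta$, and Step 4 produces the scenarios.

There are two versions. Version (a) keeps the number of scenarios small, and version (b) keeps the number of vertices small. Random choices only describe the list of networks: the reduction enumerates all outcomes.

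**Step 0. (Initialization.)** Apply Lemma 2.3 with $q=Q$ and $n_0=s$ in two ways.

- With $b=s$, obtain maps $K_y:\mathbb F^s\to\mathbb F^{\ell^*}$. Here $b^{\ell^*}=Q^t$ and $\xi\le1/(2P)$.
- With $b=P$, obtain maps $\Psi^\ell_\omega:\mathbb F^s\to\mathbb F^\ell$ for $1\le\ell\le\ell_0$. Here $\xi\le1/(2s)$.

Choose $\mathbf y=(y_1,\dots,y_t)\in\mathbb F^t$ uniformly. Truth assignments form the additive subgroup $\{0,1\}^s$ of $\mathbb F^s$. Define the additive map

$$H(x)=(K_{y_1}(x),\dots,K_{y_t}(x))\in W:=(\mathbb F^{\ell^*})^t.$$

A *state* is a triple $u=(w,v,\beta)$ in $\Omega=W\times W\times\{1,\dots,7\}$, and we write $v=(v_1,\dots,v_t)$. Regard $\Omega$ as a subset of $\mathbb F^{\ell_0}$, so that $|\Omega|\le s^d$. Short vectors are padded with zeros when given to $\Psi^\ell_\omega$.

**Step 1. (Constructing a station.)** A *filter* is a graph with free and labelled edges and with distinct *ports* $\mathrm{in}(u)$ and $\mathrm{out}(u)$ for $u\in\Omega$. Filters are put in series by identifying each $\mathrm{out}(u)$ with $\mathrm{in}(u)$ of the next filter. A *fresh copy* has new slots and independent random choices, except that $\mathbf y$ is always shared.

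**Step 1.1.** The *plain filter of length $\ell$* has one slot, with register set $\mathbb F^t$, alphabet $\Omega$, width 1 and capacity $g(\ell)$. It uses register $\mathbf y$. For each $u$, it joins $\mathrm{in}(u)$ to $\mathrm{out}(u)$ by an edge labelled $(\mathbf y,u)$.

**Step 1.2.** A *view* consists of a *name* $\nu$ and a function $f$ on states. The *full view* has $\nu=\mathbf y$ and $f(u)=u$. The *$i$-th view* has $\nu=y_i$ and $f(w,v,\beta)=v_i$.

Given a view, a length $\ell$, and a filter $F$ of length $\ell'$, build a *unit* as follows.

1. Put $Z=\mathbb F^{2\ell'+1}$. Choose a uniform $\omega\in\mathbb F$ and a uniform affine map $\phi:\mathbb F^{\ell_0}\to Z$. We call $\phi(u)$ the fingerprint of $u$.
2. Create a slot whose registers are all possible triples $(\nu,\omega,z)$ with $z\in Z$. It has alphabet $\mathbb F^\ell$, width $|Z|$ and capacity $g(\ell)$. The unit uses the registers with the current $\nu$ and $\omega$.
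3. For each $(z,a)\in Z\times\mathbb F^\ell$, create a disjoint *middle edge* labelled $((\nu,\omega,z),a)$. The middle edge *of a state $u$* is the one with $z=\phi(u)$ and $a=\Psi^\ell_\omega(f(u))$.
4. Take fresh copies $F'$ and $F''$ of $F$. For each $u$, add a free edge from $\mathrm{out}(u)$ of $F'$ to the left end of the middle edge of $u$. Add another from its right end to $\mathrm{in}(u)$ of $F''$.

The ports of the unit are the inputs of $F'$ and the outputs of $F''$. The *probe of length $\ell$ built on $F$* consists of $d+3$ fresh copies of the unit in series.

**Step 1.3.** In version (a), let $F^*$ be the plain filter of length 1.

In version (b), let $F_{\ell_0}$ be the plain filter of length $\ell_0$. For $\ell=\ell_0-1,\dots,L'$, let $F_\ell$ be the full-view probe of length $\ell$ built on $F_{\ell+1}$. Put $F^*=F_{L'}$.

In both versions, a *station* is a series of $t$ probes of length $L$ built on $F^*$. The $i$-th probe has the $i$-th view. A station has $O(1)$ slots and uses $O(1)$ random field elements.

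**Step 2. (Constructing the basic system $\mathcal B$.)** Take a station $(c,j)$ for every clause $1\le c\le s$ and every $0\le j\le s$. Different stations have different slots, but they all use the same random field elements.

Let $b_{c,1},\dots,b_{c,7}\in\{0,1\}^s$ be the assignments that satisfy clause $c$ and vanish outside its variables. Let $\mathbf e_j$ be the $j$-th unit vector. Add *junctions* $J_c(w)$ for $0\le c\le s$ and $w\in W$. For all $w,v,\beta$ and $1\le c,j\le s$, add these free edges:

- from the source to $J_0(w)$, and from $J_s(w)$ to the sink;
- from $J_{c-1}(w)$ to $\mathrm{in}_{c,0}(w,H(b_{c,\beta}),\beta)$;
- from $\mathrm{out}_{c,j-1}(w,v,\beta)$ to $\mathrm{in}_{c,j}(w,v,\beta)$;
- from $\mathrm{out}_{c,j-1}(w,v,\beta)$ to $\mathrm{in}_{c,j}(w,v+H(\mathbf e_j),\beta)$, if variable $j$ is not in clause $c$;
- from $\mathrm{out}_{c,s}(w,w,\beta)$ to $J_c(w)$.

The system $\mathcal B$ has one network for each outcome of the random choices. It has $O(s^2)$ slots and polynomial size. No label occurs twice in a network. The registers of each slot are used equally often, because names and seeds $\omega$ are uniform and independent. All capacities lie between $s^{1/\gamma}$ and $s^d=\Delta^\gamma$.

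**Step 3. (Equalizing the capacities.)** Let $d_1$ be a constant integer such that $\mathcal B$ has at most $s^{d_1-1}$ labels. Take $dd_1+1$ disjoint copies of $\mathcal B$. A network of the system $\mathcal B'$ is a series of independently chosen networks, one from each copy.

For $0\le j\le d$ and $0<D\le s^{j/\gamma}$, we define a system $\mathcal S(j,D)$. Its networks are indexed by the $j$-tuples $(N_1,\dots,N_j)$ of networks of $\mathcal B'$.

- If $D\le1$, there is one slot, with one register and one label. Every network is a single edge with this label.
- If $D>1$, start from $N_1$. Replace each edge with a label $\lambda$ of slot $\sigma$ by a private copy of the network of $\mathcal S(j-1,D/g_\sigma)$ indexed by $(N_2,\dots,N_j)$. In this copy, rename each label $\lambda'$ as $(\lambda,\lambda')$.

In the second case, a slot is a pair $(\sigma,\sigma')$ with $\sigma'$ a slot of $\mathcal S(j-1,D/g_\sigma)$. Its register set, alphabet and width are the products of those of $\sigma$ and $\sigma'$. Registers are used equally often because the coordinates of the tuple are independent. Put $\mathcal S=\mathcal S(d,\Delta)$. Since $d$ is constant, $\mathcal S$ has polynomial size.

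**Step 4. (Constructing the scenarios.)** In version (b), give each label of slot $\sigma$ weight $1/|R_\sigma|$. Apply Lemma 2.2 to the networks of $\mathcal S$ with $M=\Delta$.

In version (a), first repeat every network of $\mathcal S$ exactly $\Delta$ times, and let $N$ be the resulting number of networks. Each register $\rho$ is now used by $\Delta k_\rho$ networks, for a positive integer $k_\rho$. Identify the networks with distinct vectors of $\mathbb F_s^{n_0}$, where $n_0$ is constant. For each $\rho$, do the following.

1. Choose $\ell$ with $s^{\ell-2}<k_\rho\le s^{\ell-1}$. Take the maps of Lemma 2.3 with $q=s$ and with $b$ the largest power of two not exceeding $s/(2n_0\ell)$.
2. Join each network $i$ using $\rho$ to the $s$ points $(y,\Gamma_y(i))$. Split each point of degree $D$ into $\lceil D/\Delta\rceil$ points of degree at most $\Delta$. These points are the *clones* of $\rho$. Different registers have different clones.
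3. In network $i$, replace each edge labelled $(\rho,a)$ by a path of $s$ edges labelled $(\chi,a)$, where $\chi$ runs over the clones of $\rho$ adjacent to $i$.

Colour the networks greedily so that networks with a common clone receive different colours. Put each colour class in series, which repeats no label. Apply Lemma 2.2 to the resulting networks, with unit weights and $M=N/2$.

## 3. The analysis of the reduction

Our main result is the following.

**Theorem 3.1.** *Consider the SPCSTP with scenario-dependent edge costs, $n$ vertices and $m$ scenarios.*

(a) *For every $\varepsilon>0$ there is $\delta>0$ such that approximation within $m^{1-\varepsilon}n^\delta$ is NP-hard.*

(b) *For every $0<\theta<2-\sqrt3$, approximation within $n^\theta$ is NP-hard.*

*Both statements hold for equally likely scenarios with one common client.*

We outline the proof first. In both versions we establish two inequalities:

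$$OPT\le M/\Delta^{1-6\gamma}\qquad\text{if }\Phi\text{ is satisfiable},\tag{1}$$

$$OPT\ge M\qquad\text{if }\Phi\text{ is unsatisfiable}.\tag{2}$$

Lemmas 3.2 and 3.3 prepare (1), and Lemmas 3.4–3.6 prepare (2). We then compare $m$ and $n$ with $\Delta$.

**Lemma 3.2.** *If $\Phi$ is satisfiable, then $\mathcal S$ is satisfiable.*

*Proof.* Let $x$ satisfy $\Phi$. Choose $\beta_c$ so that $b_{c,\beta_c}$ agrees with $x$ on the variables of clause $c$. Let $x^{c,j}$ agree with $x$ on these variables and on variables $1,\dots,j$, and let it vanish elsewhere. The intended state at station $(c,j)$ is

$$u^*=(H(x),H(x^{c,j}),\beta_c).$$

For every view, $f(u^*)$ is determined by the name $\nu$. Indeed, $u^*$ depends only on $\mathbf y$, and its coordinate $v_i=K_{y_i}(x^{c,j})$ depends only on $y_i$.

We may therefore select the symbol $u^*$ in register $\mathbf y$ of each plain filter of this station, and the symbol $\Psi^\ell_\omega(f(u^*))$ in register $(\nu,\omega,z)$ of each unit. By induction on Step 1, every filter in the station then connects $\mathrm{in}(u^*)$ to $\mathrm{out}(u^*)$, for all random choices. The free edges of Step 2 join these paths into a path from source to sink.

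Thus $\mathcal B$ is satisfiable, and so is $\mathcal B'$. In Step 3, select $(\lambda,\lambda')$ whenever both $\lambda$ and $\lambda'$ are selected. □

**Lemma 3.3.** *The system $\mathcal S$ has at most $\Delta^{3\gamma}$ slots. In version (a), each network uses at most $\Delta^{5\gamma}$ registers. In version (b), there are at most $\Delta^{\kappa+8\gamma}$ labels.*

*Proof.* We first show that every slot of $\mathcal B$ satisfies

$$\mu_\sigma\le g_\sigma^{\gamma}\ \text{ in version (a)},\qquad |R_\sigma||A_\sigma|\le g_\sigma^{\kappa+\gamma}\ \text{ in version (b)}.\tag{3}$$

Note that $g(\ell)\ge Q^{(1-8/T)\ell}$. In version (a), every slot of width greater than 1 has width $Q^3$ and capacity $g(L)$. Also $g(L)^\gamma\ge Q^{10}$.

In version (b), the numbers of labels are as follows.

- The slot of a plain filter has $Q^t|\Omega|\le Q^{2\ell_0}$ labels.
- The slot of a full-view unit of length $\ell\ge L'$ has $Q^{t+1+(2\ell+3)+\ell}=Q^{L+3\ell+6}$ labels.
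- The slot of an $i$-th-view unit has $Q^{2+(2L'+1)+L}=Q^{L+2L'+3}$ labels.

We have $L/L'\le\sqrt3-1$ and $2L'\le(1+\sqrt3)L+2$. So a slot of length $\ell$ has at most $Q^{(\kappa+6/L)\ell}$ labels in each case. Since $\kappa+6/L\le(\kappa+\gamma)(1-8/T)$, this proves (3).

A slot of $\mathcal S$ is a sequence $\sigma_1,\dots,\sigma_j$ of at most $d$ slots of $\mathcal B'$. The sequence ends as soon as the product of its capacities reaches $\Delta$, so this product is less than $\Delta^{1+\gamma}$. As $\mathcal B'$ has at most $s^3$ slots, there are at most $s^{3d}=\Delta^{3\gamma}$ such sequences.

By (3), each slot of $\mathcal S$ has width at most $\Delta^{2\gamma}$ in version (a). In version (b), it has at most $\Delta^{(1+\gamma)(\kappa+\gamma)}\le\Delta^{\kappa+5\gamma}$ labels. Summing over the slots finishes the proof. □

We turn to (2). A set $X$ of labels of $\mathcal B$ or $\mathcal B'$ is *admissible* if $\|X\|_\sigma\le g_\sigma$ for every slot. Given $X$, a filter is *confined to* $S\subseteq\Omega$ if every open path in it between two distinct ports joins $\mathrm{in}(u)$ to $\mathrm{out}(u)$ for some $u\in S$.

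If two filters are confined to $S$ and $S'$, their series is confined to $S\cap S'$. This follows by cutting a path at the identified ports: all its pieces must have the same state.

**Lemma 3.4.** *Fix an admissible set $X$.*

(i) *Each plain filter or full-view probe of length $\ell$ is, with probability $1-O(s^{-3})$, confined to some set of at most $P^\ell$ states.*

(ii) *For each probe of length $\ell$ there are sets $Y(\nu)$ of size at most $P^\ell$, depending only on $X$ and $\nu$, such that the probe is confined to $\{u:f(u)\in Y(\nu)\}$ with probability $1-O(s^{-3})$.*

*Proof.* A plain filter is confined to $\{u:(\mathbf y,u)\in X\}$. The expected size of this set is at most $P^\ell/s^5$, so Markov's inequality gives (i). For a full-view probe, (i) follows from (ii). The nesting depth is constant, so it suffices to prove (ii) for a probe built on a filter $F$ that satisfies (i).

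*A unit preserves the state.* With probability $1-O(s^{-3})$, the copies $F'$ and $F''$ in a unit are confined to sets $S'$ and $S''$ of size at most $P^{\ell'}$. These sets are independent of $\phi$. Two distinct states have equal fingerprints with probability $1/|Z|$. Hence $\phi$ is injective on $S'\cup S''$, except with probability at most $2P^{2\ell'}/Q^{2\ell'+1}\le2/Q$.

Assume these events, and follow an open path from $\mathrm{in}(u)$ to another port of the unit. It must cross $F'$, so $u\in S'$, and it then reaches the left end of the middle edge of $u$. It cannot return through $F'$, because that requires a different state of $S'$ with the same fingerprint. So it crosses the middle edge. It then crosses $F''$ in a state of $S''$ with fingerprint $\phi(u)$, and this state must be $u$.

Paths starting at outputs are symmetric. Thus the unit is confined to the states whose middle edge is open.

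*Few values pass all units.* For one unit and a fixed name $\nu$, let $\pi_\omega(a)$ be the fraction of $z\in Z$ with $((\nu,\omega,z),a)\in X$. Put $B_\nu=\mathbb E_\omega\sum_a\pi_\omega(a)$. Admissibility gives $\mathbb E_\nu B_\nu\le P^\ell/s^5$. Call the unit *overloaded* at $\nu$ if $B_\nu>P^\ell/s^2$. This has probability at most $s^{-3}$.

Call a value $x$ *heavy* for the unit at $\nu$ if $\mathbb E_\omega\pi_\omega(\Psi^\ell_\omega(x))\ge1/s$. By Lemma 2.4(ii), a unit that is not overloaded has at most $2P^\ell/s$ heavy values. Let $Y(\nu)$ be the union of the sets of heavy values of those units of the probe that are not overloaded at $\nu$. Then $|Y(\nu)|\le2(d+3)P^\ell/s\le P^\ell$.

Condition on a value of $\mathbf y$ for which none of the $d+3$ units is overloaded, and let $f(u)\notin Y(\nu)$. The pairs $(\omega,\phi(u))$ of these units are uniform and independent. So all $d+3$ middle edges of $u$ are open with probability at most $s^{-d-3}$. A union bound over the at most $s^d$ states, together with the first part, proves (ii). □

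**Lemma 3.5.** *If $\Phi$ is unsatisfiable, every admissible set opens an $O(1/s)$ fraction of the networks of $\mathcal B$.*

*Proof.* Fix an admissible $X$. For $y\in\mathbb F$, let $Y^*(y)$ be the union of the sets $Y(y)$ of the $ts(s+1)$ probes that make up the stations. Then $|Y^*(y)|\le s^3P^L$.

Call $x\in\{0,1\}^s$ *popular* if $K_y(x)\in Y^*(y)$ for at least a $1/P$ fraction of all $y$. The set $U$ of popular assignments depends only on $X$. Lemma 2.4(ii), with $\eta=1/P$, gives

$$|U|\le2s^3P^{L+1}<Q^t.$$

Let $U^+$ consist of all $b_{c,\beta}$ and all $x+\mathbf e_j$ with $x\in U$. Then $|U^+|=O(s^4P^{L+1})$. We claim that the following events hold together with probability $1-O(1/s)$.

(A) Every station is confined to the states with $v_i\in Y^*(y_i)$ for all $i$.

(B) If $x\in U^+$ and $K_{y_i}(x)\in Y^*(y_i)$ for all $i$, then $x\in U$.

(C) The map $H$ is injective on $U$.

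Event (A) follows from Lemma 3.4 by a union bound over the $O(s^2)$ probes. Since the $y_i$ are independent and $t=L+2$, event (B) fails with probability at most $|U^+|P^{-t}=O(s^4/P)$.

For (C), put $U_0=U$. Let $U_i$ be the set of elements of $U_{i-1}$ that share their image under $K_{y_i}$ with another element of $U_{i-1}$. Lemma 2.4(i) gives $\mathbb E|U_i|\le\mathbb E|U_{i-1}|/P$. Two elements of $U$ that collide under $H$ lie in every $U_i$. So (C) fails with probability at most $|U|P^{-t}=O(s^3/P)$. This proves the claim.

Suppose that (A)–(C) hold and an open path joins the source to the sink. By (A) and Step 2, the coordinate $w$ is constant along the path. For each clause $c$, some subpath runs from $J_{c-1}(w)$ to $J_c(w)$ through the stations of that clause. It may cross stations in either direction.

Let $v^{(0)},\dots,v^{(p)}$ be the second coordinates of the states in which it crosses them, in order. Then $v^{(0)}=H(b_{c,\beta})$ for some $\beta$, and $v^{(p)}=w$. Between two consecutive crossings the subpath stays between one pair of neighbouring stations. As the characteristic is two, each difference $v^{(i+1)}-v^{(i)}$ is zero or equals $H(\mathbf e_j)$ for a variable $j$ outside clause $c$.

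Start with $x^{(0)}=b_{c,\beta}$, and obtain $x^{(i+1)}$ from $x^{(i)}$ by adding the corresponding vector, zero or $\mathbf e_j$. Then $H(x^{(i)})=v^{(i)}$. By induction each $x^{(i)}$ lies in $U\cup U^+$, and hence in $U$ by (A) and (B). The variables of clause $c$ never change. Thus $x^{(p)}$ is a popular assignment that satisfies clause $c$ and has hash value $w$.

By (C), this assignment is the same for every clause. It therefore satisfies $\Phi$, a contradiction. □

**Lemma 3.6.** *If $\Phi$ is unsatisfiable, every set $X$ with $\|X\|<\Delta$ opens at most half of the networks of $\mathcal S$.*

*Proof.* By Lemma 3.5 and independence, an admissible set opens at most a fraction $\alpha=O(s^{-dd_1-1})$ of the networks of $\mathcal B'$. The number $\Lambda$ of labels of $\mathcal B'$ satisfies $\Lambda+1\le s^{d_1}$.

We prove by induction on $j$ that a set with $\|X\|<D$ opens at most a fraction $\alpha(\Lambda+1)^j$ of the networks of $\mathcal S(j,D)$. If $D\le1$, then $X$ is empty and opens nothing.

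Otherwise, put $X^\lambda=\{\lambda':(\lambda,\lambda')\in X\}$. By the product structure of the slots,

$$\|X\|=\sum_\sigma\frac1{|R_\sigma|}\sum_{\lambda\in R_\sigma\times A_\sigma}\|X^\lambda\|,$$

where $\sigma$ runs over the slots of $\mathcal B'$. Let $\widehat X$ contain the label $\lambda$ of slot $\sigma$ when $\|X^\lambda\|\ge D/g_\sigma$. Since $\|X\|<D$, the set $\widehat X$ is admissible.

Suppose that $X$ opens the network indexed by $(N_1,\dots,N_j)$. Then either $\widehat X$ opens $N_1$, or some $X^\lambda$ with $\lambda\notin\widehat X$ opens its inner network. By induction, the probability of this is at most

$$\alpha+\Lambda\alpha(\Lambda+1)^{j-1}\le\alpha(\Lambda+1)^j.$$

For $j=d$ this bound is $O(1/s)$. □

**Proof of Theorem 3.1:**

*Version (a).* For a register $\rho$, Step 4 creates at most $s^{\ell+1}<s^3k_\rho$ points. Their degrees sum to $s\Delta k_\rho$, so splitting adds at most $sk_\rho$ points. Thus $\rho$ has at most $2s^3k_\rho$ clones.

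Since $n_0$ and $\ell$ are bounded, we have $b^\ell\ge s^{\ell-1}\ge k_\rho$ for large $s$. Also $\xi\le1/2$, and splitting cannot shrink a neighbourhood. So Lemma 2.3 shows that

$$\text{any }i\le k_\rho\text{ networks using }\rho\text{ are adjacent to at least }i\text{ clones of }\rho.\tag{4}$$

Suppose that $\Phi$ is satisfiable. For each label $(\rho,a)$ of the selection in Lemma 3.2, take $(\chi,a)$ for all clones $\chi$ of $\rho$. This set opens every network. Lemma 3.3 gives $\sum_\rho\Delta k_\rho\le N\Delta^{5\gamma}$. Since $4s^3\le\Delta^\gamma$, the size of the set is at most

$$2s^3N\Delta^{5\gamma-1}\le M/\Delta^{1-6\gamma}.$$

By Lemma 2.2, inequality (1) holds.

Now let $\Phi$ be unsatisfiable, and suppose that a set $X'$ with $|X'|<N/2$ opens every series. It then opens all $N$ modified networks. Let $x_{\rho,a}$ be the number of clones $\chi$ of $\rho$ with $(\chi,a)\in X'$, and put

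$$X=\{(\rho,a):x_{\rho,a}\ge k_\rho\}.$$

For $\rho\in R_\sigma$ we have $\Delta k_\rho=N\mu_\sigma/|R_\sigma|\ge N/|R_\sigma|$. Therefore

$$\|X\|\le\sum_{(\rho,a)\in X}\frac{\Delta k_\rho}{N}\le\frac{\Delta|X'|}{N}<\Delta.$$

By Lemma 3.6, $X$ fails to open at least $N/2$ of the original networks. In each of these, $X'$ must open the whole path that replaces some label $(\rho,a)\notin X$. For a fixed such label, this happens in at most $x_{\rho,a}$ networks, by (4) with $i=x_{\rho,a}+1\le k_\rho$. Hence $N/2\le\sum_{\rho,a}x_{\rho,a}=|X'|$, a contradiction. This proves (2).

Each network is adjacent to at most $s\Delta^{5\gamma}$ clones, and each clone to at most $\Delta$ networks. The greedy colouring therefore gives

$$m\le s\Delta^{1+5\gamma}\le\Delta^{1+6\gamma}.$$

The construction has polynomial size, so $n\le\Delta^C$ for a constant $C=C(\gamma)$. Given $0<\varepsilon<1$, choose $\gamma\le\varepsilon/14$ and $\delta=\gamma/C$. Then

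$$m^{1-\varepsilon}n^\delta\le\Delta^{1-7\gamma}<\Delta^{1-6\gamma}.$$

By (1) and (2), an algorithm with this ratio decides whether $\Phi$ is satisfiable.

*Version (b).* Here the weight of $X$ is $\|X\|$, and the weight of a selection is the number of slots. If $\Phi$ is satisfiable, Lemmas 2.2, 3.2 and 3.3 give $OPT\le\Delta^{3\gamma}$, which implies (1). Lemmas 2.2 and 3.6 give (2). Finally,

$$n\le2\Delta^{\kappa+8\gamma}+2\le\Delta^{\kappa+9\gamma}.$$

For $\theta<1/\kappa=2-\sqrt3$, choose $\gamma$ with $\theta(\kappa+9\gamma)<1-6\gamma$. An $n^\theta$-approximation then decides whether $\Phi$ is satisfiable. □

## 4. Conclusion

With arbitrary scenario-dependent costs, the constant ratio stated in [16] cannot be achieved unless P = NP. Under the same assumption, the exponent of $m$ in the ratio $2m$ cannot be reduced, even for one client and even at the price of a factor $n^{o(1)}$. Our instances use second-stage costs that are zero or very large, so they say nothing about proportional costs. We have not determined the best possible exponent of $n$, or the best dependence of $\delta$ on $\varepsilon$.
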